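# Satisficing measures that rank positions by their probability of success

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quasi-concave satisficing measures are tractable substitutes for the probability of reaching a target. We ask when the substitution is harmless, in the sense that maximizing the measure always selects a position most likely to succeed. We work in a market, meaning a linear space of integrable positions that contains the constants, and we compare positions with positive expected premium. Under a tail condition that holds whenever returns are bounded, a measure consistent with second-order stochastic dominance and having this property exists if and only if all risky positions share one distribution up to location and scale. The CVaR measure is then such a measure. For finitely many assets with finite variances, this means that returns are elliptical. For the CVaR measure itself, with at least two risky assets, the characterization needs no tail condition, and it is enough to examine choices from line segments. The proof shows that an integrable distribution is determined, up to location and scale, by the relation between VaR and CVaR in its two tails. For general measures the tail condition cannot be dropped: we construct non-elliptical log-concave markets in which a law-invariant coherent satisficing measure equals the success probability of every position with nonnegative expected premium.

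**Keywords:** satisficing, success probability, CVaR, stochastic dominance, elliptical distributions, portfolio choice.

## 1 Introduction

An investor who has a target, in the tradition of Simon [16] and Roy [15], may wish to hold the position most likely to reach it. This criterion is easy to explain, but it can penalize diversification and is hard to optimize. Brown and Sim [4] proposed quasi-concave satisficing measures as replacements. Among the law-invariant ones that bound the success probability from below, they showed that the CVaR measure is the largest. One minus this measure is now known as the buffered probability of failure, or of exceedance [11].

That theorem concerns the values of a measure, whereas the investor is affected by the choices it makes. Brown and Sim point out that the bound can be loose, and that for normal positions the two criteria nevertheless have the same maximizers. This paper takes up the question raised by that observation. *In which markets can the CVaR measure, or any other law-invariant quasi-concave satisficing measure, be relied on to select a position with the highest probability of success?* We call such a measure *faithful*.

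Sufficient conditions are familiar. With normal or elliptical returns, VaR, CVaR and variance lead to the same portfolios (Rockafellar and Uryasev [14]; Embrechts, McNeil and Straumann [7]), and VaR respects second-order dominance (Yamai and Yoshiba [18]). The closest converse known to us is that of Chamberlain [5], who derives ellipticity from the requirement that mean and variance determine the distribution of every portfolio. Faithfulness is on its face far weaker, since it compares just two rankings. Nor is convexity the obstacle: VaR is convex in the portfolio weights for every symmetric log-concave return vector [3, 9, 13].

In one dimension, Li and Wang [10] studied the level at which CVaR matches a given VaR, which they call PELVE. Assa, Lin and Wang [1] showed that this curve does not determine a distribution up to location and scale. There is therefore no immediate route from the agreement of two rankings to a common distribution.

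We establish three results.

1. In markets whose tails can be ordered, including all bounded markets, a faithful risk-averse measure exists exactly when all risky positions have the same shape. In that case the CVaR measure is faithful. This is a counterpart, for choices, of the extremal property found by Brown and Sim.

2. With at least two risky assets, the CVaR measure is faithful only in such single-shape markets, whatever the tails. It is enough that the two criteria share a maximizer on every line segment. Along the way we show that the PELVE curves of the two tails together do determine the shape of a distribution.

3. Without the tail condition, other measures can succeed where the CVaR measure fails. In dimension two or more, any positive, even, log-concave density can be altered outside an arbitrarily large ball, and renormalized, so that this happens.

Our markets allow short sales and arbitrary constant targets, and the proofs use both. We make no claim about long-only markets.

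Section 2 gives the definitions and some examples. Section 3 contains the characterizations, and Section 4 treats markets with unordered tails. Proofs are in the Appendix.

## 2 Defining faithful measures

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless, and identify random variables that agree almost surely. A position $X\in L^1$ is a *target premium*, that is, a payoff net of the target. Its success probability is $\pi(X)=\mathbb P\{X\ge0\}$.

Following [4], a *satisficing measure* $\rho$ is monotone, takes its top value when $X\ge0$, vanishes when $X<0$, and satisfies $\rho(X+a)\to\rho(X)$ as $a\downarrow0$. It is a QSM if it is quasi-concave, and a coherent satisficing measure (CSM) if it is also scale invariant. Write

$$q_X(u)=\sup\{x:\mathbb P\{X<x\}\le u\}=-\mathrm{VaR}_u(X),\qquad A_X(\beta)=\frac1\beta\int_0^\beta q_X(u)\,du=-\mathrm{CVaR}_\beta(X).$$

The CVaR measure is

$$\rho_{\rm CVaR}(X)=\sup\{1-\beta:\ \beta\in(0,1],\ A_X(\beta)\ge0\},$$

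with value $0$ if the set is empty. Second-order stochastic dominance, written $X\succeq Y$, means that $A_X\ge A_Y$ on $(0,1]$.

**Definition 1.** A satisficing measure is *risk averse* if $X\succeq Y$ implies $\rho(X)\ge\rho(Y)$.

The CVaR measure is risk averse. So is every law-invariant QSM on $L^\infty$, and every upper semicontinuous one on $L^1$. Indeed, their upper level sets are convex, law invariant and norm closed; in $L^\infty$, closedness follows from monotonicity and continuity under small gains. Any such set that contains $Y$ also contains every $Z\succeq Y$ in the space with the same mean [2, 17]. If $X\succeq Y$, then $X$ or a truncation $\min\{X,t\}$ is such a $Z$.

A risk-averse measure vanishes when $\mathbb E X<0$, because the constant $\mathbb EX$ dominates $X$. We therefore compare only positions with positive expected premium.

**Definition 2.** A *market* is a linear subspace $M\subseteq L^1$ containing the constants. Let

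$$M_+=\{X\in M:\mathbb EX>0\},\qquad M_0=\{X\in M:\mathbb EX=0\}.$$

A satisficing measure $\rho$ is *faithful* on $M$ if, for every menu $\mathcal X\subseteq M_+$, each maximizer of $\rho$ over $\mathcal X$ also maximizes $\pi$ over $\mathcal X$.

Equivalently, $\rho(X)\ge\rho(Y)$ implies $\pi(X)\ge\pi(Y)$ for all $X,Y\in M_+$. The market *generated* by a return vector $\xi$ consists of the positions $c+\langle w,\xi\rangle$.

**Definition 3.** A market $M$ is

1. *single-shape* if any two nonconstant $X,Y\in M$ satisfy $Y\overset d=aX+b$ for some $a>0$ and $b\in\mathbb R$;
2. *tail-ordered* if for any $X,Y\in M$ there is a constant $c$ with $X+c\succeq Y$ or $Y+c\succeq X$.

The second condition only prevents $\mathrm{CVaR}_\beta(X)-\mathrm{CVaR}_\beta(Y)$ from oscillating between $-\infty$ and $+\infty$ as $\beta\downarrow0$.

### 2.1 Examples

**Example 1. (Single-shape markets):** Let $\xi$ have a finite covariance matrix $\Sigma$. Its market is single-shape exactly when the law of $\langle w,\xi-\mathbb E\xi\rangle$ depends only on $w'\Sigma w$, that is, when $\xi$ is elliptical. Without variances one obtains the wider class of pseudo-isotropic laws (Eaton [6]). It includes independent symmetric stable returns with a common index in $(1,2)$.

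**Example 2. (Tail-ordered markets):** Markets of bounded positions are tail-ordered, as are single-shape markets. So is any market in which each difference $q_X-q_Y$ keeps one sign near $0$. This covers finite mixtures of nonsingular multivariate normal laws, because a difference of two finite normal mixture densities has one sign far enough to the left.

**Example 3. (Two uniform assets):** Let $\xi_1,\xi_2$ be independent and uniform on $[-1,1]$, and put

$$X=\xi_1+\tfrac38,\qquad Y=\tfrac34(\xi_1+\xi_2)+\tfrac38.$$

Both are symmetric about $3/8$. For $t\in[0,1]$,

$$\mathbb E(Y-\tfrac38-t)^+-\mathbb E(X-\tfrac38-t)^+=\frac{t^2(9-8t)}{108}\ge0,$$

and it follows that $X\succeq Y$. Yet $\pi(X)=22/32<23/32=\pi(Y)$. No risk-averse measure is faithful here, although the returns are symmetric and log-concave.

## 3 A characterization of faithfulness via the shape of returns

The reversal in Example 3 is not an accident of the uniform distribution. It occurs in every tail-ordered market that is not single-shape.

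**Theorem 1.** *For a tail-ordered market $M$, the following are equivalent.*

*(a) Some risk-averse satisficing measure is faithful on $M$.*

*(b) For $X,Y\in M_+$, $X\succeq Y$ implies $\pi(X)\ge\pi(Y)$.*

*(c) $M$ is single-shape.*

*(d) $\rho_{\rm CVaR}$ is faithful on $M$.*

*Proof.* See Appendix. □

In these markets, then, nothing is gained by looking beyond the CVaR measure. If it fails, there are two positions in $M_+$ of which every risk-averse expected utility maximizer weakly prefers the one less likely to reach the target.

**Corollary 1.** *Let $\xi$ be a bounded random vector. A law-invariant QSM on $L^\infty$ that is faithful on the market generated by $\xi$ exists if and only if $\xi$ is elliptical.*

*Proof.* Combine Theorem 1 with Examples 1 and 2 and the discussion of Definition 1. □

An elliptical law whose covariance has rank at least two cannot have finite support. Hence no such measure is faithful in a finite-scenario model with $\dim M_0\ge2$.

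### 3.1 CVaR measure

Theorem 1 assumes ordered tails and uses two-point menus, whereas portfolio problems usually have convex menus. For the CVaR measure both restrictions can be removed.

**Theorem 2.** *For any market $M$ with $\dim M_0\ge2$, the following are equivalent.*

*(a) On every line segment in $M_+$, the functions $\rho_{\rm CVaR}$ and $\pi$ have a common maximizer.*

*(b) $\rho_{\rm CVaR}$ is faithful on $M$.*

*(c) $M$ is single-shape.*

*Proof.* See Appendix. □

No density or second moment is assumed. Two risky assets are needed, since with only one, (a) holds for every distribution: either the segment contains a constant, or both criteria are nondecreasing functions of the same ratio of mean to scale.

The proof first recovers a global ranking from choices on segments. This step is in the spirit of Mas-Colell's [12] recovery of preferences from demand, though here $\pi$ need not be continuous. It shows that the curve

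$$G_X(\beta)=\mathbb P\{X<A_X(\beta)\},\qquad 0<\beta<1,$$

is the same for all nonconstant $X\in M$. When $\beta$ exceeds the mass of the lowest outcome, $G_X(\beta)$ is the failure probability of $X$ once the target has been set to make the CVaR measure equal $1-\beta$. The second step is the following.

**Theorem 3.** *Let $X,Y\in L^1$ be nonconstant. If $G_X=G_Y$ and $G_{-X}=G_{-Y}$, then $Y\overset d=aX+b$ for some $a>0$ and $b\in\mathbb R$.*

*Proof.* See Appendix. □

For continuous, strictly increasing quantile functions, $\beta/G_X(\beta)$ is the dual PELVE of the loss $-X$ in the sense of [1]. The non-uniqueness found there thus disappears when both tails are specified. Among symmetric laws, one curve suffices.

## 4 Faithful measures in markets with unordered tails

One might expect Theorem 1 to hold without its tail condition, as Theorem 2 does. It does not, even for log-concave returns.

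**Theorem 4.** *Let $d\ge2$ and $R\ge1$, and let $e^{-\psi_0}$ be a probability density on $\mathbb R^d$ with $\psi_0$ finite, even and convex. There is a finite, even, convex $\psi\ge\psi_0$, equal to $\psi_0$ on the ball of radius $R$, with the following properties. If $\xi$ has density proportional to $e^{-\psi}$ and generates $M$, then*

*(i) $M$ is not single-shape;*

*(ii) there is a law-invariant, upper semicontinuous CSM $\rho$ on $L^1$ such that $\rho(X)=\pi(X)$ for all $X\in M$ with $\mathbb EX\ge0$.*

*Proof.* See Appendix. □

The law of $\xi$ approaches the original law in total variation as $R\to\infty$. By Theorem 2, the CVaR measure makes a wrong choice on some segment in each of these markets, while $\rho$ never does.

The construction makes the remote level sets of the density resemble needles pointing in every direction in turn. CVaR at a remote level then nearly measures exposure to a single direction, and VaR can be assembled from these measurements. Thus the existence of a faithful measure can depend on events of arbitrarily small probability. We do not know whether Theorem 2 extends to the other measures built from concave utilities in [4, Example 5].

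## Appendix

### Proofs

For nonconstant $X\in L^1$, let $m_X=\mathbb P\{X=\operatorname{ess\,inf}X\}<1$. We use the following elementary facts.

**(F1)** $\mathbb P\{X<x\}\le u$ if and only if $x\le q_X(u)$. For fixed $\beta$, the map $X\mapsto A_X(\beta)$ is concave, positively homogeneous and $(1/\beta)$-Lipschitz on $L^1$, and $A_{X+c}=A_X+c$.

**(F2)** $A_X$ is locally absolutely continuous on $(0,1]$, with $A_X'(\beta)=J_X(\beta)/\beta^2$ almost everywhere, where

$$J_X(\beta)=\beta\,(q_X(\beta)-A_X(\beta))=\int_0^\beta(q_X(\beta)-q_X(u))\,du .$$

The function $J_X$ is nondecreasing, and positive on $(m_X,1)$. Thus $A_X$ starts from $\operatorname{ess\,inf}X$, is constant on $(0,m_X]$, and then increases strictly to $A_X(1)=\mathbb EX$.

**(F3)** $G_X$ is nondecreasing, left-continuous and zero on $(0,m_X]$. If $\beta>m_X$, then $G_X(\beta)\ge m_X$ and $\mathbb P\{X\le A_X(\beta)\}<\beta$. The last inequality holds because $q_X$ is not constant on $(0,\beta)$.

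**(F4)** For $\beta\in(0,1)$, $\rho_{\rm CVaR}(X)\ge1-\beta$ if and only if $A_X(\beta)\ge0$. The inequality is strict if $A_X(\beta)>0$. It is an equality if $A_X(\beta)=0$ and $\beta>m_X$.

#### Theorem 1

*Proof.* The implications (d)⇒(a)⇒(b) are immediate.

For (c)⇒(d), let $X,Y\in M_+$ with $\pi(X)<\pi(Y)$. Then $\operatorname{ess\,inf}X<0<\mathbb EX$, so $A_X(\beta)=0$ for some $\beta\in(m_X,1)$. Either $Y$ is a positive constant, or $Y\overset d=aX+b$ with $a>0$, in which case $\pi(X)<\pi(Y)$ forces $b>0$. In both cases $A_Y(\beta)>0$, so $\rho_{\rm CVaR}(Y)>\rho_{\rm CVaR}(X)$ by (F4). This argument does not use tail ordering.

Now assume (b). Suppose $W,Z\in M_0$ and $A_W-A_Z\le b$ on $(0,1]$. Taking $\beta=1$ shows that $b\ge0$. For $t<0$, the positions $Z+b-t\succeq W-t$ lie in $M_+$, so

$$\mathbb P\{Z+b<t\}\le\mathbb P\{W<t\}\qquad\text{for all }t<0.\tag{1}$$

By (F1), letting $t\uparrow q_W(u)$,

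$$q_W(u)-q_Z(u)\le b\qquad\text{whenever }q_W(u)\le0.\tag{2}$$

Since $A_W-A_Z$ is the running average of $q_W-q_Z$, we obtain:

> **(P)** If $A_W-A_Z$ attains its supremum over $(0,1]$ at $\beta$, and $q_W\le0$ on $(0,\beta)$, then $A_W-A_Z$ is constant on $(0,\beta]$.

For nonzero $X,Y\in M_0$, write $x=-A_X$ and $y=-A_Y$. These functions are continuous, nonincreasing, positive on $(0,1)$ and zero at $1$.

*Step 1: $x-Cy$ is bounded above for some $C>0$.* Suppose not. Then $x$ is unbounded, and tail ordering makes $Cy-x=A_X-A_{CY}$ bounded above for every $C>0$. Writing $Cy-x=\frac12(2Cy-x)-\frac12x$ shows that $Cy-x\to-\infty$ at $0$. It therefore attains its supremum at some $\beta_C$.

If $m_Y=0$, then $y$ is strictly decreasing. For each $\delta\in(0,1)$ and all large $C$ we have $Cy(\delta)<Cy(\delta/2)-x(\delta/2)$, so $\beta_C<\delta$. Take $\delta=\mathbb P\{X<0\}$. Then (P) makes $Cy-x$ constant near $0$, a contradiction.

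If $m=m_Y>0$, put $y_0=y(m)$, so that $\mathbb P\{Y=-y_0\}=m$. Fix $\varepsilon\in(0,x(m))$, and choose $\delta\in(0,1-m)$ with $x(m+\delta)\ge x(m)-\varepsilon$. The number $b=Cy_0-x(m)+\varepsilon$ bounds $Cy-x$ on $(0,m+\delta]$. For large $C$ it also bounds it on $[m+\delta,1]$, because $y(m+\delta)<y_0$. Now $CY+b=-x(m)+\varepsilon$ with probability $m$, so (1) gives $\mathbb P\{X\le-x(m)+\varepsilon\}\ge m$. Letting $\varepsilon\downarrow0$ contradicts (F3), since $X$ is unbounded below and so $m_X=0$.

*Step 2: zero is a median of $X$.* Let $\varepsilon(a)=\sup(x-ay)\ge0$. By Step 1, for each $\delta\in(0,1)$ and all large $a$, the function $x-ay$ is negative on $(0,1-\delta]$. On $[1-\delta,1]$ it is at most $x(1-\delta)$. Hence $\varepsilon(a)\to0$ as $a\to\infty$.

Applying (1) with $W=aY$ and $Z=X$ gives $\mathbb P\{X+\varepsilon(a)<t\}\le\mathbb P\{Y<0\}$ for all $t<0$. Therefore $\mathbb P\{X<0\}\le\mathbb P\{Y<0\}$. Using the pairs $(X,-X)$ and $(-X,X)$, we find $\mathbb P\{X<0\}=\mathbb P\{X>0\}\le1/2$. Consequently (2) holds for all $u<1/2$, and (P) applies to all $\beta\le1/2$.

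*Step 3: $X$ is symmetric.* Take $Y=-X$, $\Delta=q_X-q_Y$ and $D=A_X-A_Y$. Then $\Delta(u)=\Delta(1-u)$ almost everywhere, and $\int_0^{1/2}\Delta=0$. Suppose that $\Delta$ is not almost everywhere zero.

By tail ordering we may assume $b=\sup D<\infty$, exchanging $X$ and $Y$ if necessary. By (2) and the symmetry of $\Delta$, we have $\Delta\le b$ almost everywhere on $(0,1)$. Hence $b>0$, and

$$D(\beta)=\frac1\beta\int_{1/2}^\beta\Delta(u)\,du\le\frac b2\qquad\text{for }\beta\ge\tfrac12.\tag{3}$$

By Step 1, $x$ and $y$ are both bounded or both unbounded. If they are bounded, $D(0+)$ exists. The supremum $b$ is either approached at $0$ or attained in $(0,1/2)$, where (P) applies. Either way $D(0+)=b>0$. The same argument applies to $-D$ and gives $D(0+)<0$, a contradiction.

If they are unbounded, consider $D-\varepsilon y=A_X-A_{(1-\varepsilon)Y}$, which tends to $-\infty$ at $0$. For small $\varepsilon>0$ its maximum exceeds $b/2$, so by (3) it is attained in $(0,1/2)$. This contradicts (P).

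*Step 4: $Y\overset d=aX$.* By Step 3, the ratio $r=y/x$ satisfies $r(\beta)=r(1-\beta)$ on $(0,1)$. By Step 1, applied in both orders on $(0,1/2]$, the numbers $a=\inf r$ and $a'=\sup r$ are positive and finite.

The function $A_Y-A_{aX}=ax-y$ has supremum $0$. If $r=a$ at some $\beta\le1/2$, then (P) gives $r=a$ on $(0,\beta]$. Otherwise the infimum is approached at $0$. In both cases $\liminf_{\beta\downarrow0}r=a$. Exchanging $X$ and $Y$ gives $\limsup_{\beta\downarrow0}r=a'$.

If $x$ and $y$ are bounded, $r$ has a limit at $0$, so $a=a'$. If they are unbounded and $a<a''<a'$, then $y-a''x=x(r-a'')$ is unbounded in both directions, contrary to tail ordering. Thus $A_Y=aA_X$, and so $q_Y=aq_X$ almost everywhere. □

#### Theorem 2

*Proof.* The implication (c)⇒(b) was proved above. By (F1) and (F4), $\rho_{\rm CVaR}$ is upper semicontinuous, so it has a maximizer on each segment. This gives (b)⇒(a).

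Assume (a). We show that $G_X=G_Y$ for linearly independent $X,Y\in M_0$. Since $\dim M_0\ge2$, equality then follows for all nonzero $X,Y\in M_0$ by passing through a third position. Theorem 3, whose proof does not use the present one, then gives (c).

Put $X_t=(1-t)X+tY$, and abbreviate $A_{X_t},G_{X_t},J_{X_t},m_{X_t}$ to $A_t,G_t,J_t,m_t$. Let $m^*=\sup_{t\in[0,1]}m_t$. Then $m^*<1$. Otherwise some $X_t$ would be an $L^1$ limit of variables that are constant with probability tending to one, and so would be constant.

Fix $m^*<\beta''<\beta'<\beta<1$. By (F2) and continuity in $t$,

$$\kappa=(\beta'')^2\min_{t\in[0,1]}\big(A_t(\beta')-A_t(\beta'')\big)>0 .$$

Also by (F2), $\kappa\le J_t(\beta')$, and hence

$$A_t'\ge\kappa\quad\text{almost everywhere on }[\beta',\beta],\text{ for all }t\in[0,1].\tag{4}$$

Let $\varepsilon=\beta-\beta'$ and $\gamma_t=\beta-\varepsilon t$, and consider

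$$S=\{t\in[0,1]:G_t(\gamma_t)\le G_X(\beta)\}.$$

This set contains $0$. It is closed, because $t\mapsto X_t-A_t(\gamma_t)$ is continuous into $L^1$ and $W\mapsto\mathbb P\{W<0\}$ is lower semicontinuous. Let $t=\max S$, and suppose that $t<1$.

The function $s\mapsto A_s(\gamma_t)$ is finite and concave on $\mathbb R$. Let $g$ be its right derivative at $t$, and set

$$W_s=X_s-A_t(\gamma_t)-(g-\kappa\varepsilon)(s-t),\qquad t\le s\le t+\delta .$$

For small $\delta\in(0,1-t)$ this is a segment in $M_+$. We have $A_{W_t}(\gamma_t)=0$, while $A_{W_s}(\gamma_t)>0$ for $s$ slightly above $t$. By (F4), $W_t$ does not maximize $\rho_{\rm CVaR}$ on the segment. The common maximizer is therefore some $W_s$ with $s>t$, and

$$\mathbb P\{W_s<0\}\le\mathbb P\{W_t<0\}\le G_X(\beta).$$

Concavity and (4) give

$$A_t(\gamma_t)+(g-\kappa\varepsilon)(s-t)\ge A_s(\gamma_t)-\kappa\varepsilon(s-t)\ge A_s(\gamma_s).$$

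Thus $W_s\le X_s-A_s(\gamma_s)$. It follows that $s\in S$, a contradiction.

So $1\in S$, which says that $G_Y(\beta')\le G_X(\beta)$. Letting $\beta'\uparrow\beta$ and then exchanging $X$ and $Y$ gives $G_X=G_Y$ on $(m^*,1)$. The same argument on subsegments shows that all $G_t$ agree there.

It remains to treat $(0,m^*]$ when $m^*>0$. For $\beta>m^*$, (F3) gives $G_X(\beta)=G_t(\beta)\ge m_t$ for every $t$, so $G_X(\beta)\ge m^*$. Letting $\beta\downarrow m^*$ yields $\mathbb P\{X\le A_X(m^*)\}\ge m^*$, and so $m_X=m^*$ by (F3). Likewise $m_Y=m^*$. Both curves therefore vanish on $(0,m^*]$. □

#### Theorem 3

*Proof.* Center $X$ and $Y$. For $f\in L^1(0,1)$ and $s\in(0,2)$, let $\bar f(s)$ be the average of $f$ over $(0,s)$ if $s\le1$, and over $(s-1,1)$ if $s\ge1$. Write $B_Z=\overline{q_Z}$. This function is continuous and nondecreasing. It equals $A_Z(s)$ for $s\le1$ and $-A_{-Z}(2-s)$ for $s\ge1$.

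*A common linear equation.* For $u<G_X(1-)=\mathbb P\{X<0\}$, set

$$\sigma_X(u)=\sup\{\beta\in(0,1):G_X(\beta)\le u\}.$$

By (F1), $G_X(\beta)\le u$ if and only if $A_X(\beta)\le q_X(u)$. Hence $u\le\sigma_X(u)<1$ and $A_X(\sigma_X(u))=q_X(u)$. Define

$$\sigma(u)=\begin{cases}\sigma_X(u),&u<\mathbb P\{X<0\},\\ 2-\sigma_{-X}(1-u),&u>1-\mathbb P\{X>0\},\\ 1,&\text{otherwise.}\end{cases}$$

Then $\sigma$ is nondecreasing, satisfies $u\le\sigma(u)\le1+u$, and is determined by $G_X$ and $G_{-X}$. Consequently both $q_X$ and $q_Y$ solve the linear equation

$$f=\bar f\circ\sigma\quad\text{almost everywhere.}\tag{5}$$

**Claim.** If $Z\ne0$ is centered and $q_Z$ solves (5), then $B_Z-cB_X$ is nondecreasing on $(0,2)$ for some $c>0$.

Granting the claim, we finish by the subtraction argument familiar from positive harmonic functions. Let $c^*$ be the largest $c\ge0$ for which $B_Y-cB_X$ is nondecreasing; it exists because $B_X$ is not constant. The function $f=q_Y-c^*q_X$ solves (5), so it agrees almost everywhere with a nondecreasing function. It is thus a quantile function of some centered $Z$. If $Z\ne0$, the claim contradicts the maximality of $c^*$. So $q_Y=c^*q_X$, and $c^*>0$ because $Y\neq0$.

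We prove the claim in three steps. Replacing $(X,Z)$ by $(-X,-Z)$ and $\sigma(u)$ by $2-\sigma(1-u)$ preserves the hypotheses. Each conclusion on $(0,1]$ therefore has a reflected version on $[1,2)$. Note also that decreasing $c$ preserves the monotonicity of $B_Z-cB_X$ on any interval.

*Step 1: compact subsets of $(m_X,1)$.* Suppose that $m=m_Z>0$. For almost every $u<m$, equation (5) gives $B_Z(\sigma(u))=\operatorname{ess\,inf}Z$, so $\sigma(u)\le m$. Then $q_X(u)=B_X(\sigma(u))\le A_X(m)$ for these $u$, and (F3) gives $m\le m_X$. Thus $m_Z\le m_X$ in all cases. By (F2), $J_Z/J_X$ is bounded away from zero on each compact subset of $(m_X,1)$.

*Step 2: the interval $(0,s_0]$.* Fix $m_X<s_0<s_1<1$, and let $D=B_Z-cB_X$. For small $c>0$, Step 1 makes $D$ nondecreasing on $[s_0,s_1]$. On $[s_1,\sigma(s_0)]$, if this interval is nonempty, $B_X$ is bounded and $B_Z\ge B_Z(s_1)>B_Z(s_0)$. Hence, for small $c>0$,

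$$D\ge D(s_0)\quad\text{on }[s_0,\sigma(s_0)].$$

Suppose that $D$ is not nondecreasing on $(0,s_0]$. Then there are $s<s'\le s_0$ such that $D(s')<D(s)$ and $s'$ minimizes $D$ on $[s,s_0]$. It follows that $D\ge D(s')$ on $[s,\sigma(s_0)]$. For $u\in(s,s')$ we have $\sigma(u)\in[s,\sigma(s_0)]$, so (5) gives

$$s'D(s')=sD(s)+\int_s^{s'}D(\sigma(u))\,du>s'D(s'),$$

which is impossible. So $D$ is nondecreasing on $(0,s_0]$.

*Step 3: the interval $[s_0,1]$.* By the reflected version of Step 2, for small $c>0$ the function $D$ is nondecreasing near $2$. It is therefore bounded below on $[s_0,2)$. By (5), $q_Z\ge cq_X-C$ almost everywhere on $(s_0,1)$, for some $C\ge0$.

Since $J_Z(s)\ge sq_Z(s)$ and $J_X(s)\le sq_X(s)+\mathbb E|X|$, we obtain $cJ_X\le J_Z+C'$ almost everywhere on $(s_0,1)$, where $C'=C+c\,\mathbb E|X|$. Also $J_Z\ge J_Z(s_0)>0$ there. Hence

$$cJ_X\le\big(1+C'/J_Z(s_0)\big)J_Z\quad\text{almost everywhere on }(s_0,1).$$

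By (F2), after a further decrease of $c$, the function $D$ is nondecreasing on $[s_0,1]$, and so on $(0,1]$. Reflection completes the proof of the claim. □

#### Theorem 4

*Proof.* We use one published result [3, 9], which extends the theorem of [13] for convex bodies. If $\xi$ has an even log-concave density and $u\in(0,1/2)$, then

$$v_u(w)=\mathrm{VaR}_u(\langle w,\xi\rangle)$$

is a norm in $w$.

*The market.* Let $(\theta_n)$ be dense in the unit sphere. Put $r_1=R$ and $r_{n+1}=nr_n+2$. Let $U_n$ be the unit ball centered at $(nr_n+1)\theta_n$. Recursively, choose $L_n\ge1$ with $e^{-L_n}\le\int_{U_n}e^{-\psi_{n-1}}$, and set

$$\psi_n(x)=\psi_{n-1}(x)+L_n\big(\operatorname{dist}(x,\mathbb R\theta_n)-r_n\big)^+ .$$

On each bounded set only finitely many of the added terms are nonzero. So $\psi=\lim\psi_n$ is finite, even and convex, and it equals $\psi_0$ on the ball of radius $R$. Its normalizing constant $I=\int e^{-\psi}$ lies in $(0,1]$.

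Put $\beta_n=e^{-L_n}$ and $N_n(w)=\mathrm{CVaR}_{\beta_n}(\langle w,\xi\rangle)$. By symmetry and coherence, $N_n$ is a norm.

On $U_n$ we have $|x|\le r_{n+1}$ and $\operatorname{dist}(x,\mathbb R\theta_n)\le r_n$, so $\psi=\psi_{n-1}$ there. Thus $\mathbb P\{\langle\theta_n,\xi\rangle\ge nr_n\}\ge\beta_n$, and

$$s_n:=N_n(\theta_n)\ge nr_n.$$

If $\eta\perp\theta_n$ is a unit vector, then $\mathbb P\{|\langle\eta,\xi\rangle|>r_n+s\}\le e^{-L_ns}/I$ for $s\ge0$. The bound $\mathrm{CVaR}_\beta(X)\le t+\mathbb E(-X-t)^+/\beta$ from [14], with $t=r_n+1$, gives $N_n(\eta)\le r_n+1+1/I$. By the triangle inequality,

$$\left|\frac{N_n(w)}{s_n}-|\langle w,\theta_n\rangle|\right|\le\frac{2+1/I}{n}\,|w|.\tag{6}$$

In a single-shape market, $N_n(e_1)/N_n(e_2)$ would not depend on $n$. By (6), it tends to infinity along any subsequence with $\theta_n\to e_1$. This proves (i).

*The measure.* For $u\in(0,1/2]$, let $\mathcal N_u$ be the set of $(t,\beta)\in[0,1]\times(0,1]$ such that

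$$t\,\mathrm{CVaR}_\beta(\langle w,\xi\rangle)\le v_u(w)\quad\text{for all }w,$$

where $v_{1/2}=0$. Following the form of Kusuoka's representation [8], define

$$\mu_u(X)=\sup_{(t,\beta)\in\mathcal N_u}\big\{-(1-t)\,\mathbb EX+t\,\mathrm{CVaR}_\beta(X)\big\}\in(-\infty,\infty].$$

Each $\mu_u$ is law invariant, sublinear, lower semicontinuous and nonincreasing in $X$. It is also nonincreasing in $u$, and $\mu_{1/2}(X)=-\mathbb EX$.

We claim that $\mu_u=\mathrm{VaR}_u$ on $M$. Both functionals fall by $c$ when a constant $c$ is added, and $\mu_u(\langle w,\xi\rangle)\le v_u(w)$ by definition. It remains to prove the reverse inequality for $u<1/2$ and $w_0\ne0$.

Since $v_u$ is a norm, there is a $z\ne0$ with $|\langle z,w\rangle|\le v_u(w)$ for all $w$, and with equality at $w_0$. Fix $\lambda\in(0,1)$, take a subsequence with $\theta_n\to z/|z|$, and set $t_n=\lambda|z|/s_n$. Then $t_n\to0$. By (6), $t_nN_n(w)\to\lambda|\langle z,w\rangle|$ uniformly on the unit sphere, where $v_u$ is bounded away from zero. Hence $(t_n,\beta_n)\in\mathcal N_u$ for all large $n$ in the subsequence. This gives $\mu_u(\langle w_0,\xi\rangle)\ge\lambda v_u(w_0)$, and letting $\lambda\uparrow1$ proves the claim.

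Finally, put

$$\rho(X)=\sup\{1-u:\ u\in(0,1/2],\ \mu_u(X)\le0\},$$

with value $0$ if the set is empty. For $k\in(0,1/2]$, the set $\{\rho\ge k\}$ is $\{X:\mathbb EX\ge0\}$. For $k\in(1/2,1]$, it is $\bigcap_{1-k<u\le1/2}\{\mu_u\le0\}$.

These sets are closed, convex, law-invariant, upward-closed cones. They contain every $X\ge0$ and no $X<0$. So $\rho$ is a law-invariant, upper semicontinuous CSM; its continuity under small gains follows from upper semicontinuity and monotonicity.

If $X\in M$ and $\mathbb EX\ge0$, then $\pi(X)\ge1/2$ by symmetry. Moreover, $\mu_u(X)=\mathrm{VaR}_u(X)\le0$ exactly when $\pi(X)\ge1-u$. Therefore $\rho(X)=\pi(X)$, which proves (ii). □
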